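\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sh}{\widehat\sigma}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\kh}{\widehat\kappa}

\title{Determinant-Corrected Anderson--Rubin Test: One Degree of Freedom and a Power Bound in Gaussian Models with Ellipsoidal Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When instruments may have direct effects within a known ellipsoid, the profiled Anderson--Rubin (pAR) test of Lee (2026) is valid at any instrument strength, but its critical value grows with the number of instruments. This paper shows how much of the resulting power loss can be recovered. In the homoskedastic Gaussian model with unknown error covariance and at least two residual degrees of freedom, a determinant correction gives a statistic whose null distribution is dominated by the chi-squared distribution with one degree of freedom. The bound holds in finite samples for every ellipsoid, number of instruments, and first stage. For a fixed positive radius, well-conditioned designs and supports, and residual degrees of freedom proportional to the sample size, the paper also derives the local minimax power envelope of all valid tests. At the 5 percent level, the corrected test is 0.315 standard errors from this envelope, whereas the local power of pAR vanishes as instruments accumulate. In an example, no valid nonrandom cutoff makes the pAR confidence set converge to the identified set, while the corrected set converges at the root-$n$ rate.
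\end{abstract}

\section{Introduction}

Researchers who use instrumental variables can seldom rule out every direct effect of the instruments on the outcome. Conley, Hansen, and Rossi (2012) suggest bounding these effects and reporting all treatment effects that are compatible with the bound. Lee (2026) makes this analysis robust to weak instruments. The profiled Anderson--Rubin (pAR) test minimizes the Anderson--Rubin statistic over an ellipsoid of direct effects and keeps the usual critical value.

That critical value charges one degree of freedom for each instrument. At the boundary of the identified set, however, only one direction of sampling error matters to first order. Lee's local analysis implies that a 5 percent test with 30 instruments reaches 50 percent power only 6.62 standard errors beyond the boundary. A smaller cutoff is not an immediate remedy, because the null distribution depends on the unknown error variance and on the unknown position of the direct effect in the ellipsoid. The question is how much of this loss is required by finite-sample validity.

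This paper shows that the dependence of the cutoff on the number of instruments can be removed. The starting point is the Lagrangian dual that Lee introduces as a computational device. After a change of scale, its exponential has the same expectation at every boundary point of the ellipsoid, and that expectation is the square root of a determinant. Penalizing the dual by this determinant gives the determinant-corrected Anderson--Rubin (dAR) statistic. In Lee's Gaussian model, with at least two residual degrees of freedom, the test that rejects when dAR exceeds the $\chi^2_1$ critical value has correct level in finite samples. The result allows any ellipsoid, any number of instruments, any first stage, and an unknown error covariance.

The paper then bounds the power of every valid test. The analysis keeps the radius of the support fixed and assumes well-conditioned design and support matrices. The number of instruments may be fixed or may grow up to a fixed fraction of the sample size. Let $h$ measure the violation of the support restriction in standard errors. At the 5 percent level, no valid test can guarantee local power above $\Phi(h-1.645)$, and this bound is attainable. The dAR test has limiting power $\Phi(h-1.960)$, which is the curve that pAR achieves with a single instrument.

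Changing the statistic matters. In an example with many instruments, one instrument is allowed twice the direct effect of the others. For every valid nonrandom cutoff, the pAR confidence set then retains a value at a fixed distance from the identified set. The dAR set converges to the identified set at the root-$n$ rate.

Section \ref{sec:model} defines the statistic and states the finite-sample result. Section \ref{sec:asym} gives the power bound, set convergence, and the example. Section \ref{sec:comp} discusses computation. All proofs are in the appendix.

\subsection{Related literature}

\paragraph{Weak and imperfect instruments.}
The test of Anderson and Rubin (1949) is exact at any instrument strength, and Anatolyev and Gospodinov (2011) study its behavior with many instruments. Armstrong and Koles\'ar (2021) obtain near-optimal intervals under bounded local misspecification when identification is strong and the number of moments is fixed.

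\paragraph{Curved and convex null hypotheses.}
Andrews and Mikusheva (2016) bound a minimum-distance statistic through the maximal curvature of the null manifold, and Bei and Navjeevan (2026) study such statistics near degenerate points. Cox and Shi (2023) choose degrees of freedom from the data for polyhedral nulls. These methods retain a distance statistic and adjust or justify its cutoff. Blanchard, Carpentier, and Gutzeit (2018), Gutzeit (2019), and Kania et al.\ (2025) derive separation rates for several convex nulls, including Euclidean and Sobolev balls. They determine orders of magnitude, whereas this paper concerns a usable cutoff and an exact limiting power curve.

\paragraph{Closely related literature.}
The model, the membership null, and the dual function are taken from Lee (2026). Wang et al.\ (2018) obtain a noncentral $F$ cutoff by bounding invalidity in units of the error standard deviation. That reduction is unavailable for a general ellipsoid stated in outcome units. With radius zero and known variance, the dual minus a log-determinant is the likelihood ratio criterion for one variance component. Crainiceanu and Ruppert (2004) calibrate such likelihood ratios by simulation, and Zhang, Ekvall, and Molstad (2025) obtain finite-sample variance component tests by data splitting. Here the radius may be positive, so the null leaves the whole mean vector and the variance unknown. In large samples, dAR behaves like a test based on a bias-corrected quadratic form, a familiar construction (Kline, Saggio, and S{\o}lvsten, 2020). The power bound uses the standard mixture method (Ingster and Suslina, 2003). The main contribution relative to this work is the finite-sample bound over the entire composite null.

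\section{Membership null and finite-sample dAR inference}
\label{sec:model}

\subsection{Gaussian reduced form}

All statements condition on an instrument matrix $Z\in\R^{n\times r}$ of rank $r$. Write $K=Z'Z$, $M_Z=I_n-ZK^{-1}Z'$, and $m=n-r$.

\begin{assump}[Gaussian reduced form]
\label{ass:model}
The outcome and the endogenous regressor satisfy $Y=Z\delta+U$ and $X=Z\pi+V$. The rows of $(U,V)$ are independent $N(0,\Sigma)$ vectors, $\Sigma\succ0$ is unknown, and $m\ge2$.
\end{assump}

A candidate effect $b$ requires the direct effect $\gamma^\dagger(b)=\delta-\pi b$. The researcher specifies the support $\{\gamma:\gamma'W_0\gamma\le g^2\}$, where $W_0\succ0$ and $g\ge0$. The squared required radius and the identified set are
\[
Q(b)=\gamma^\dagger(b)'W_0\gamma^\dagger(b),\qquad B_I=\{b:Q(b)\le g^2\}.
\]

\begin{definition}[Valid test]
A test of the membership null $b\in B_I$ is valid at level $\alpha$ if its rejection probability is at most $\alpha$ for every $(\delta,\pi,\Sigma)$ in Assumption \ref{ass:model} with $Q(b)\le g^2$.
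\end{definition}

This is the guarantee that Lee (2026, Proposition 1) establishes for pAR.

\subsection{Canonical coordinates and the dual function}

Write $K^{-1/2}W_0K^{-1/2}=OWO'$, where $O$ is orthogonal and $W=\diag(w_1,\dots,w_r)$ with $0<w_1\le\dots\le w_r$. For a given $b$, define
\[
\xi=O'K^{-1/2}Z'(Y-Xb),\qquad S=\|M_Z(Y-Xb)\|^2,\qquad \sh^2=S/m.
\]
Let $\mu=O'K^{1/2}\gamma^\dagger(b)$ and $\sigma^2=(1,-b)\Sigma(1,-b)'$. Then $\xi\sim N(\mu,\sigma^2I_r)$ and $S\sim\sigma^2\chi^2_m$ are independent, and $Q(b)=\mu'W\mu$. The null states that $\mu$ belongs to $\E=\{u:u'Wu\le g^2\}$.

In these coordinates, the dual function is
\[
q(\lambda)=\sum_{j=1}^ra_j(\lambda)\xi_j^2-\lambda g^2,\qquad a_j(\lambda)=\frac{\lambda w_j}{1+\lambda w_j}.
\]
With $d$ denoting Euclidean distance, Lee (2026, Lemma 2 and Corollary 2) shows that
\begin{equation}
\label{eq:dual}
pAR(b)=d^2(\xi,\E)/\sh^2=\sup_{\lambda\ge0}q(\lambda)/\sh^2.
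\end{equation}
The pAR test rejects when this statistic exceeds $rF^{-1}_{r,m}(1-\alpha)$.

\subsection{Determinant-corrected statistic}

A Gaussian integral gives
\[
E\exp\Big\{\frac{q(\lambda)}{2\sigma^2}\Big\}=\det(I_r+\lambda W)^{1/2}\exp\Big\{\frac{\lambda\{Q(b)-g^2\}}{2\sigma^2}\Big\}.
\]
On the boundary of the null, the right side depends on neither $\mu$ nor $\sigma$. Thus, the determinant measures the contribution of noise to the dual at each multiplier.

\begin{definition}[dAR statistic]
Let $\Delta(\lambda)=\det(I_r+\lambda K^{-1}W_0)^{1/m}$ and $x_+=\max\{x,0\}$. Define
\[
dAR(b)=\Big(m-\frac32\Big)\sup_{\lambda\ge0}\ \log\frac{1+q(\lambda)_+/S}{\Delta(\lambda)}.
\]
\end{definition}

\begin{prop}[Finite-sample validity with one degree of freedom]
\label{prop:valid}
Suppose Assumption \ref{ass:model} holds and $b\in B_I$. Then, for every $r\ge1$, $W_0\succ0$, $g\ge0$, and $c>0$,
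\[
\Pr\{dAR(b)>c\}\le\Pr\{\chi^2_1>c\}.
\]
\end{prop}

Let $z_u$ be the standard normal $u$-quantile. The dAR test rejects when $dAR(b)>z_{1-\alpha/2}^2$. By Proposition \ref{prop:valid}, the set
\[
\mathcal C_{n}=\{b:dAR(b)\le z_{1-\alpha/2}^2\}
\]
covers each member of $B_I$ with probability at least $1-\alpha$. Coverage is pointwise in $b$, as it is for pAR. Exogenous controls can be removed by an orthonormal transformation, which lowers $m$ by their number.

The supremum over $\lambda$ is the main difficulty in the proof. The argument inflates the null distribution along a path indexed by $\lambda$ and measures the probability that leaves the acceptance region. This outflow cannot exceed the initial acceptance probability. A deterministic inequality bounds the outflow from below by a multiple of the density of the statistic. The result is a differential inequality that the $\chi^2_1$ distribution satisfies with equality.

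\section{Asymptotic results}
\label{sec:asym}

This section maintains Assumption \ref{ass:model}, fixes $\alpha\in(0,1/2)$, and extends Lee's fixed-support asymptotics to a growing number of instruments.

\begin{assump}[Fixed radius and well-conditioned design]
\label{ass:asym}
The radius $g>0$ and the matrix $\Sigma$ are fixed as $n\to\infty$, while $r$, $W_0$, $\delta$, and $\pi$ may vary. For some constant $C$, the eigenvalues of $K/n$ and $W_0$ lie in $[1/C,C]$, $\|\delta\|+\|\pi\|\le C$, and $r\le Cm$.
\end{assump}

No lower bound is placed on the first stage. The estimator $\widehat Q(b)=\xi'W\xi-\sh^2\tr W$ is unbiased for $Q(b)$ and has variance $4\sigma^4\Omega$, where
\[
\Omega=\frac{\|W\mu\|^2}{\sigma^2}+\frac{\tr W^2}{2}+\frac{(\tr W)^2}{2m}.
\]
For a law $P$, define the standardized violation of the support restriction by
\[
h_n(P,b)=\frac{Q(b)-g^2}{2\sigma^2\sqrt\Omega}.
\]

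\subsection{Local rejection probabilities}

\begin{prop}
\label{prop:local}
Let $P_n$ satisfy Assumption \ref{ass:asym}, let $b_n$ be bounded, and suppose $h_n(P_n,b_n)\to h\in\R$.
\begin{enumerate}[(i)]
\item With $G\sim N(0,1)$, $dAR(b_n)\Rightarrow(G+h)_+^2$. Hence, the rejection probability of the dAR test converges to $\Phi(h-z_{1-\alpha/2})$.
\item If $r\to\infty$, the rejection probability of the pAR test converges to zero.
\end{enumerate}
\end{prop}

For fixed $r$ at a regular boundary, Lee (2026, Proposition 6) gives the pAR limit $\Phi\{h-(\chi^2_{r,1-\alpha})^{1/2}\}$, where $\chi^2_{r,1-\alpha}$ is the chi-squared quantile. The dAR limit equals this value when $r=1$ and is strictly larger when $r\ge2$. Part (i) with $h=0$ also shows that a universal cutoff for dAR cannot be smaller than $z_{1-\alpha}^2$. At the 5 percent level, the smallest universal cutoff therefore lies between $1.645^2$ and $1.960^2$.

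\subsection{A power bound for all valid tests}

With many instruments, a test can be tailored to one direction of violation at the expense of the others. The relevant benchmark is therefore the power that can be guaranteed in a shrinking neighborhood of a given reduced form.

\begin{prop}[Local minimax power envelope]
\label{prop:bound}
Let $(P_n,b_n)$ be as in Proposition \ref{prop:local}, with $h>0$.
\begin{enumerate}[(i)]
\item For every sequence of valid level-$\alpha$ tests of $b_n\in B_I$, there are laws $\widetilde P_n$ with the same $\Sigma$ such that
\[
\|\widetilde\delta-\delta\|+\|\widetilde\pi-\pi\|\to0,\qquad h_n(\widetilde P_n,b_n)\to h,
\]
and
\[
\limsup_{n\to\infty}\widetilde P_n(\text{reject})\le\Phi(h-z_{1-\alpha}).
\]
\item The dAR statistic admits cutoffs, depending only on the design, the support, and $\sh$, that give valid level-$\alpha$ tests with $\liminf_n P_n(\text{reject})\ge\Phi(h-z_{1-\alpha})$ along every such sequence $(P_n,b_n)$.
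\end{enumerate}
\end{prop}

Part (i) covers arbitrary functions of $(Y,X)$, including tests that use first-stage information. Proposition \ref{prop:local} also applies to $\widetilde P_n$. Thus, in the local minimax sense, no valid test improves on the dAR test by more than $z_{1-\alpha/2}-z_{1-\alpha}$ standard errors. Part (ii) shows that the bound is sharp. Its cutoffs involve a supremum over the $r$-dimensional null and are not proposed for practice. Table \ref{tab:power} evaluates the limiting formulas.

\begin{table}[t]
\centering
\caption{Limiting local power at the 5 percent level}
\label{tab:power}
\small
\begin{tabular}{lccccc}
\toprule
& pAR, $r=4$ & pAR, $r=30$ & pAR, $r\to\infty$ & dAR & Envelope\\
\midrule
Power at $h=2$ & 0.140 & 0.000 & 0 & 0.516 & 0.639\\
Power at $h=3$ & 0.468 & 0.000 & 0 & 0.851 & 0.912\\
$h$ for power $1/2$ & 3.080 & 6.616 & $\infty$ & 1.960 & 1.645\\
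\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence of the confidence set}

\begin{prop}
\label{prop:set}
Suppose Assumption \ref{ass:asym} holds, $\pi'W_0\pi\ge1/C$, and $\min_bQ(b)\le g^2-1/C$. Then $\mathcal C_n$ is nonempty and bounded with probability approaching one, and its Hausdorff distance from $B_I$ is $O_p(n^{-1/2})$.
\end{prop}

Lee (2026, Proposition 5) obtains this rate for pAR with fixed $r$. Proposition \ref{prop:set} retains it when $r$ is proportional to $n$.

\subsection{Failure of recalibrated pAR}

\begin{prop}
\label{prop:example}
Let $n=2r\to\infty$, $K=nI_r$, $W_0=\diag(1/4,1,\dots,1)$, and $g^2=1/2$. Let $\delta=0$ and $\pi=(0,1,0,\dots,0)'$, so that $B_I=[-g,g]$. Set $b=7g/6$, and fix any $\Sigma$ for which $\sigma=1$ at this candidate. If nonrandom cutoffs $c_n$ make the test $pAR(b)>c_n$ valid at level $\alpha$, then
\[
\Pr\{pAR(b)\le c_n\}\to1.
\]
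\end{prop}

The instruments in this example satisfy exact exclusion at a zero treatment effect, and the conditions of Proposition \ref{prop:set} hold. Noise carries $\xi$ farther from the ellipsoid near the end of its long axis than near the end of a short axis. A single cutoff must protect the first location and therefore misses fixed violations at the second. The dAR penalty adjusts to the location through the multiplier.

\section{Computation of the dAR statistic}
\label{sec:comp}

The statistic is zero when $\xi\in\E$. Otherwise, for $g>0$, the concave function $q$ is maximized at the multiplier $\lambda^*$ returned by Lee's algorithms. Since $\Delta$ is increasing, the search can be restricted to $[0,\lambda^*]$. Each evaluation requires $O(r)$ operations after one eigendecomposition. The objective need not be concave, but an incomplete search only lowers the statistic and preserves validity.

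Under the sample normalization $W_0=K/n$, no search is needed. An interior maximizer has $\lambda=n(u-1)$, where $u>1$ solves
\[
(m-r)ng^2u^2+r(S+\|\xi\|^2+ng^2)u-n\|\xi\|^2=0.
\]

\section{Conclusion}

In the homoskedastic Gaussian model, finite-sample inference under an ellipsoidal bound on direct effects does not require a cutoff that grows with the number of instruments. A determinant correction reduces the reference distribution to $\chi^2_1$. Under Assumption \ref{ass:asym}, the remaining distance from the local minimax envelope is the difference between a two-sided and a one-sided normal quantile.

The explicit cutoff does not close that last gap, and dAR is not claimed to dominate pAR at every finite-sample alternative. The power results exclude shrinking radii and badly conditioned supports, although validity holds in both cases. Heteroskedastic and clustered errors are not covered.

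\section{Appendix}

\subsection{Proof of the finite-sample bound}

Replacing $(\xi,S,g)$ by $(\xi/\sigma,S/\sigma^2,g/\sigma)$ leaves the statistic unchanged, so take $\sigma=1$. For $\tau>0$, define
\[
\theta=1-e^{-\tau},\qquad \kappa(\lambda)=e^\tau\Delta(\lambda),\qquad
\psi=\psi_\tau(\xi)=\max_{\lambda\ge0}\frac{q(\lambda)}{\kappa(\lambda)-1}\ge0.
\]
The maximum exists because $q(0)=0$, $q\le\|\xi\|^2$, and $\kappa(\lambda)\to\infty$. By construction,
\begin{equation}
\label{eq:accept}
dAR(b)\le(m-\tfrac32)\tau\quad\Longleftrightarrow\quad S\ge\psi_\tau(\xi).
\end{equation}
When $\psi>0$, let $\lh>0$ be a maximizer, write $\kh=\kappa(\lh)$ and $a_j=a_j(\lh)$, and define
\[
N(\lambda)=\sum_{j=1}^r\frac{w_j}{1+\lambda w_j}\Big\{a_j\xi_j^2+\frac{(\kh-1)\psi}{m}\Big\}.
\]

\begin{lemma}[Outflow inequality]
\label{lem:flow}
Let $\omega$ be a positive, continuous, nonincreasing probability density on $[0,1]$. Set
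\[
H=-\int_0^1\omega\log\omega\,dv,\qquad \eta=\theta\int_0^1v^2\omega(v)\,dv,\qquad k(\lambda)=(1-\eta)\kappa(\lambda).
\]
If $\psi>0$, then
\[
\int_0^\infty\exp\Big[\frac{q(\lambda)-\{k(\lambda)-1\}\psi}{2}\Big]N(\lambda)\,d\lambda\ \ge\ 2\theta e^{H}\,\kh\psi.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flow}}]
\emph{Step 1: change of variables.} Write $\lambda=\lh(1+t)$ for $t\ge-1$, and define
\[
x=\kh\psi,\quad \rho=1-\frac1{\kh},\quad c_j=\frac{a_j^2\xi_j^2}{x},\quad
l(t)=\frac1m\sum_j\log(1+a_jt),\quad p=l'(0).
\]
Then $\kappa(\lambda)=\kh e^{l(t)}$, and $l(t)\le pt$ by concavity. The function $q-(\kappa-1)\psi$ is nonpositive and vanishes at $\lh$, so its derivative also vanishes there. Hence, $q(\lh)=\rho x$ and $\lh q'(\lh)=px$. Because $q(\lh)-\lh q'(\lh)=\sum_ja_j^2\xi_j^2$,
\[
\sum_jc_j=\rho-p,\qquad 0<p\le\rho<1.
\]
The identity $a_j(\lambda)=a_j+a_j(1-a_j)t-a_j^2(1-a_j)t^2/(1+a_jt)$ shows that the integral in the lemma equals
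\[
x\int_{-1}^\infty e^{x\phi(t)/2}\nu(t)\,dt,
\]
where $\phi(t)=\eta e^{l(t)}-A(t)$ and
\[
A(t)=t^2\sum_j\frac{c_j(1-a_j)}{1+a_jt}+e^{l(t)}-1-pt,\qquad
\nu(t)=\sum_j\frac{c_j}{1+a_jt}+\rho\,l'(t).
\]
The function $\nu$ is positive and nonincreasing, with
\[
\nu_0=\nu(0)=\rho-p+\rho p=1-(1+p)/\kh.
\]
Since $\kh=e^{\tau-l(-1)}\ge e^{\tau+p}\ge e^\tau(1+p)$, we have $\theta\le\nu_0\le\rho$.

\emph{Step 2: negative $t$.} Let $t=-u$ with $0\le u\le1$. Then $(1-a_j)/(1-a_ju)\le1$ and $e^{l(-u)}-1+pu\le p^2u^2/2$. Writing $\eta e^l=\eta(1-pu)+\eta(e^l-1+pu)$ gives
\[
\phi(-u)\ge\eta(1-pu)-u^2\Big(\rho-p+\frac{p^2}{2}\Big)\ge\eta(1-pu)-\frac{\nu_0u^2}{1+p}.
\]
The last inequality uses $\nu_0=(1+p)(\rho-p)+p^2$ and $p\le1$. Use $\nu(-u)\ge\nu_0$, restrict the integral to $u\le\theta/\nu_0$, and substitute $u=\theta v/\nu_0$. This yields
\begin{equation}
\label{eq:left}
\int_{-1}^0e^{x\phi/2}\nu\,dt\ge\theta\int_0^1e^{x\phi_-(v)/2}dv,\qquad
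\phi_-(v)=\eta(1-pv)-\frac{\theta v^2}{1+p}.
\end{equation}

\emph{Step 3: positive $t$.} The function $\Lambda(t)=\int_0^t\nu$ increases from zero to infinity. Consider $t\ge0$ with $\Lambda(t)\le\theta$. For each $j$,
\[
\frac{t^2(1-a_j)}{1+a_jt}=(1+t)\frac{t}{1+a_jt}-t\le(1+t)\int_0^t\frac{ds}{1+a_js}-t.
\]
Also, $\rho\,l(t)\le\Lambda(t)\le\rho$, so $0\le l\le1$ and $e^l-1\le l+l^2$. Since $l\le pt\le\rho t$ and $\rho<1$,
\[
e^l-1-pt\le l^2+(l-pt)\le\rho tl+\rho(l-pt)=(1+t)\rho l-t\rho p.
\]
Multiply the first bound by $c_j$, sum over $j$, and add the second. Then
\[
A(t)\le(1+t)\Lambda-t\nu_0=\frac{\Lambda^2-(\nu_0-\Lambda)(t\nu_0-\Lambda)}{\nu_0}\le\frac{\Lambda^2}{\theta},
\]
because $\Lambda\le\theta\le\nu_0$ and $\Lambda\le t\nu_0$. The substitution $v=\Lambda(t)/\theta$ and the bound $e^l\ge1$ give
\begin{equation}
\label{eq:right}
\int_0^\infty e^{x\phi/2}\nu\,dt\ge\theta\int_0^1e^{x\phi_+(v)/2}dv,\qquad\phi_+(v)=\eta-\theta v^2.
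\end{equation}

\emph{Step 4: averaging.} By the definition of $\eta$, $\int\phi_+\omega=0$. Because $\omega$ is nonincreasing, $\int v\omega\le1/2$. Thus,
\[
\int\phi_-\omega\ge\eta\Big(1-\frac p2-\frac1{1+p}\Big)\ge0.
\]
Jensen's inequality under the density $\omega$ gives
\[
\int_0^1e^{x\phi_\pm/2}dv\ge\exp\Big\{\frac x2\int\phi_\pm\omega+H\Big\}\ge e^H.
\]
Adding \eqref{eq:left} and \eqref{eq:right} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:valid}}]
Let $f$ and $\overline F_m$ be the density and the survival function of $\chi^2_m$. The density is bounded because $m\ge2$. By \eqref{eq:accept}, the acceptance probability is
\[
F(\tau)=E\,\overline F_m\{\psi_\tau(\xi)\}>0.
\]

\emph{Step 1: the density of the statistic.} The function $\psi$ is locally Lipschitz in $(\tau,\xi)$ and hence differentiable almost everywhere. At a point of differentiability with $\psi=0$, its gradient is zero. At such a point with $\psi>0$, the envelope theorem gives
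\[
\frac{\partial\psi}{\partial\tau}=-\frac{\kh\psi}{\kh-1},\qquad
\frac{\partial\psi}{\partial\xi_j}=\frac{2a_j\xi_j}{\kh-1}.
\]
The first formula also shows that $\lh$ is unique and measurable there. By Tonelli's theorem, $F$ is locally absolutely continuous and, for almost every $\tau$,
\begin{equation}
\label{eq:density}
F'(\tau)=E\Big[\frac{f(\psi)}{\kh-1}\,\kh\psi\,;\ \psi>0\Big].
\end{equation}
Fix such a $\tau$ at which $\psi$ is differentiable for almost every $\xi$. Set $c=(m-3/2)\tau$, and apply Lemma \ref{lem:flow} with
\[
\omega(v)=\frac{e^{-cv^2/2}}{I_c},\qquad I_c=\int_0^1e^{-cv^2/2}dv.
\]
With $s=\int v^2\omega\le1/3$, this choice gives $\eta=\theta s$ and $e^H=I_ce^{cs/2}$.

\emph{Step 2: inflating the null distribution.} Let $u_j$ be independent standard normal variables. For $\lambda,\lambda_1\ge0$, define
\[
\Psi(\lambda,\lambda_1)=E\,\overline F_m\{k(\lambda)\psi_\tau(\xi)\},\qquad
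\xi_j=\sqrt{1+\lambda w_j}\,\big(\sqrt{1+\lambda_1w_j}\,\mu_j+u_j\big).
\]
This is the probability of the fixed event $\{S\ge\psi_\tau(\xi)\}$ when $S\sim\chi^2_m/k(\lambda)$ is independent of $\xi$. The joint law belongs to a smoothly parameterized exponential family, so $\Psi$ is smooth. Since $k(0)=(1-\eta)/(1-\theta)\ge1$, we have $\Psi(0,0)\le F(\tau)$.

The variables $|\xi_j|$ are independent and stochastically nondecreasing in $\lambda_1$, and $\psi$ is nondecreasing in each $|\xi_j|$. Therefore, $\partial\Psi/\partial\lambda_1\le0$. The derivative in $\lambda$ may be taken under the expectation, because the integrand has a local Lipschitz constant of order $1+\|u\|^2$. Using $\partial\xi_j/\partial\lambda=w_j\xi_j/\{2(1+\lambda w_j)\}$ and $k'/k=m^{-1}\sum_jw_j/(1+\lambda w_j)$ gives
\begin{equation}
\label{eq:outflow}
-\frac{d}{d\lambda}\Psi(\lambda,\lambda)\ge E_\lambda\Big[\frac{kf(k\psi)}{\kh-1}N(\lambda)\,;\ \psi>0\Big],
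\end{equation}
where $E_\lambda$ refers to $\xi\sim N\{(I_r+\lambda W)\mu,\ I_r+\lambda W\}$.

The density of this law relative to $N(\mu,I_r)$ is
\[
\Delta(\lambda)^{-m/2}\exp\Big[\frac12\Big\{\sum_ja_j(\lambda)\xi_j^2-\lambda\mu'W\mu\Big\}\Big]\ge\Delta(\lambda)^{-m/2}e^{q(\lambda)/2}.
\]
This is the only step that uses the null $\mu'W\mu\le g^2$. Moreover,
\[
kf(k\psi)=k^{m/2}e^{-(k-1)\psi/2}f(\psi),\qquad k/\Delta=(1-\eta)e^\tau.
\]
Integrate \eqref{eq:outflow} over $\lambda\ge0$ and use $\Psi\ge0$. Tonelli's theorem, Lemma \ref{lem:flow}, and \eqref{eq:density} then yield
\[
F(\tau)\ge2\theta e^H\{(1-\eta)e^\tau\}^{m/2}F'(\tau).
\]

\emph{Step 3: comparison with $\chi^2_1$.} We have $\theta\ge\tau e^{-\tau/2}$ and $1-\eta=(1-s)+se^{-\tau}\ge e^{-\tau s}$. Since $m\tau=c+3\tau/2$ and $s\le1/3$,
\[
2\theta e^H\{(1-\eta)e^\tau\}^{m/2}\ge2\tau I_c\exp\Big\{\frac c2+\frac{3\tau(1-s)}4-\frac\tau2\Big\}\ge2\tau I_ce^{c/2}.
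\]
The function $F_0(\tau)=\Pr\{\chi^2_1\le(m-3/2)\tau\}$ satisfies $F_0/F_0'=2\tau I_ce^{c/2}$. Hence, $(\log F)'\le(\log F_0)'$ almost everywhere. Both functions tend to one as $\tau\to\infty$. Integrating from $\tau$ to infinity gives $F(\tau)\ge F_0(\tau)$.
\end{proof}

\subsection{Proofs of the asymptotic results}

Assumption \ref{ass:asym} gives $m\asymp n$ and $w_j\asymp1/n$ uniformly in $j$. For bounded $b$, it also gives $\sigma\asymp1$ and $\|\mu\|^2=O(n)$. The proof of Proposition \ref{prop:local} uses only these orders and the fixed positive radius. We also use a standard fact about polynomials of degree two in independent standard normal variables. If the operator norm of the quadratic part is negligible relative to the standard deviation, then the standardized polynomial is asymptotically normal, since its cumulants of order three and higher vanish in the limit.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:local}}]
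Define
\[
L(\lambda)=\sum_j\log(1+\lambda w_j),\qquad J(\lambda)=m\log\{1+q(\lambda)_+/S\}-L(\lambda),
\]
so that $dAR=\{1-3/(2m)\}\sup_\lambda J(\lambda)$. Let $\zeta_j=\xi_j^2-\sh^2-\mu_j^2$ and $M_n=\max_i|\sum_{j\ge i}\zeta_j|$. Kolmogorov's maximal inequality and $r|\sh^2-\sigma^2|=O_p(\sqrt n)$ give $M_n=O_p(\sqrt n)$.

If $J(\lambda)>0$, then $q(\lambda)>\sh^2L(\lambda)\ge\sh^2\sum_ja_j(\lambda)$. Dividing by $\lambda$ gives
\[
\sum_j\frac{w_j(\mu_j^2+\zeta_j)}{1+\lambda w_j}>g^2.
\]
The weights $w_j/(1+\lambda w_j)$ are nondecreasing in $j$ and at most $w_r$. Summation by parts therefore shows that
\begin{equation}
\label{eq:localize}
J(\lambda)>0\quad\Longrightarrow\quad\frac{Q}{1+\lambda w_1}>g^2-w_rM_n.
\end{equation}

Rescale so that $\sigma=1$. Because $\Omega=O(1/n)$ and $h_n$ converges, $Q-g^2=O(n^{-1/2})$. Also, $\Omega\ge w_1Q$, so $\Omega\asymp1/n$. By \eqref{eq:localize}, all multipliers with $J(\lambda)>0$ are bounded by a common $O_p(\sqrt n)$ variable.

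Fix $M<\infty$. Uniformly over $0\le\lambda\le M\sqrt n$,
\begin{align*}
L(\lambda)&=\lambda\tr W-\tfrac12\lambda^2\tr W^2+o(1),\\
q(\lambda)/\sh^2&=\lambda\tr W+\lambda(\widehat Q-g^2)-\lambda^2(\|W\mu\|^2+\tr W^2)+o_p(1).
\end{align*}
The second line uses $\widehat Q-g^2=O_p(n^{-1/2})$ and $\|W\xi\|^2=\|W\mu\|^2+\tr W^2+o_p(1/n)$. Since $\lambda\tr W=O(\sqrt n)$,
\[
m\log\{1+q(\lambda)/S\}=q(\lambda)/\sh^2-\frac{(\lambda\tr W)^2}{2m}+o_p(1).
\]
The positive part in $J$ does not affect the supremum. Consequently,
\[
dAR=\sup_{\lambda\ge0}\{\lambda(\widehat Q-g^2)-\lambda^2\Omega\}+o_p(1)=\frac{(\widehat Q-g^2)_+^2}{4\Omega}+o_p(1).
\]
The quadratic part of $\widehat Q$ has operator norm $O(1/n)=o(\sqrt\Omega)$. Thus, $(\widehat Q-g^2)/(2\sqrt\Omega)\Rightarrow G+h$, which proves (i).

For (ii), let $\mu_0=g\mu/\sqrt Q$. This point lies on the boundary of $\E$, and $\|\mu-\mu_0\|=O(1)$. The ellipsoid contains the ball
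\[
\{\mu_0+v:2\mu_0'Wv+w_r\|v\|^2\le0\},
\]
which has center $\mu_0-W\mu_0/w_r$ and radius $R=\|W\mu_0\|/w_r\asymp\sqrt n$. The squared distance from $\xi$ to the center is $R^2+r+O_p(\sqrt n)$. Hence, for some fixed $\varepsilon>0$,
\[
d(\xi,\E)\le\sqrt{R^2+r}-R+O_p(1)\le\frac{r}{\sqrt r+R}+O_p(1)\le(1-\varepsilon)\sqrt r+O_p(1).
\]
Since $\sh\to_p1$ and $F^{-1}_{r,m}(1-\alpha)\to1$, part (ii) follows from \eqref{eq:dual}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:bound}}]
For (i), write $b=b_n$ and rescale so that $\sigma=1$. Regressing $V$ on $U-bV$ gives
\[
X=Z\{\pi-\varrho\gamma^\dagger(b)\}+\varrho(Y-Xb)+V^\perp,
\]
where $\varrho$ is bounded and $V^\perp$ is independent of $Y-Xb$. For $\widetilde\mu=O'K^{1/2}\widetilde\gamma$, define $P[\widetilde\mu,s^2]$ by drawing $Y-Xb$ from $N(Z\widetilde\gamma,s^2I_n)$ and keeping this conditional law of $X$. The new law satisfies Assumption \ref{ass:model} with
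\[
\widetilde\pi=\pi+\varrho\{\widetilde\gamma-\gamma^\dagger(b)\},\qquad\widetilde\delta=\widetilde\gamma+b\widetilde\pi.
\]
Its error covariance is $\Sigma$ when $s=1$. Likelihood ratios within this family depend only on $Y-Xb$.

Let $\mu_0=g\mu/\sqrt Q$, $\lambda=h/\sqrt\Omega$, and $\varepsilon=\lambda\tr W/m$. Then $\lambda w_r+\varepsilon=O(n^{-1/2})$. Compare the null law $P[\mu_0,1+\varepsilon]$ with the mixture of $P[\widetilde\mu,1]$ under the prior
\[
\widetilde\mu\sim N\{(I_r+\lambda W)\mu_0,\ \lambda W+\varepsilon I_r\}.
\]
Represent $Y-Xb$ by $\xi$ and $m$ orthonormal residual coordinates, and standardize them under the null law. Under the mixture, they remain independent and Gaussian. The first $r$ have means $\lambda w_j\mu_{0j}/\sqrt{1+\varepsilon}$ and variances $1+\lambda w_j/(1+\varepsilon)$. The others have mean zero and variance $1/(1+\varepsilon)$. All variance changes tend to zero uniformly, and
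\[
\lambda^2\|W\mu_0\|^2+\tfrac12\lambda^2\tr W^2+\tfrac12m\varepsilon^2=\lambda^2\Omega\{1+o(1)\}\to h^2.
\]
The log likelihood ratio therefore converges to $N(-h^2/2,h^2)$ under the null and to $N(h^2/2,h^2)$ under the mixture. By the Neyman--Pearson lemma, the prior average power of any valid test is at most $\Phi(h-z_{1-\alpha})+o(1)$.

Under the prior, $\widetilde\mu'W\widetilde\mu-g^2$ has mean
\[
2\lambda\|W\mu_0\|^2+\lambda^2\mu_0'W^3\mu_0+\lambda\tr W^2+\varepsilon\tr W=2h\sqrt\Omega\,\{1+o(1)\}
\]
and variance $O\{(\lambda w_r+\varepsilon)\Omega\}=o(\Omega)$. Also, $E\|\widetilde\mu-\mu\|^2=O(\sqrt n)$. Thus, in prior probability, the reduced-form coefficients change by $o(1)$, $\Omega$ changes by a factor $1+o(1)$, and the standardized violation tends to $h$. Choose sets of prior probability tending to one on which these three limits hold uniformly. Each set contains a point whose power is at most the prior average plus $o(1)$. These points define $\widetilde P_n$.

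For (ii), we use the device of Berger and Boos (1994). Let $\varepsilon_n=\Pr\{\chi^2_m/m\notin(1/4,4)\}$, which tends to zero. Let $c_n(s)$ be the supremum over $\mu\in\E$ of the $(1-\alpha+\varepsilon_n)$-quantile of dAR when $\sigma=s$, with $c_n(s)=\infty$ if $\varepsilon_n\ge\alpha$. Reject when
\[
dAR(b)>\sup_{\sh/2<s<2\sh}c_n(s).
\]
The interval misses $\sigma$ with probability $\varepsilon_n$, so the test is valid.

Consider any null sequence with $\sigma$ in a compact subset of $(0,\infty)$. Every subsequence has a further subsequence along which either $\sqrt n(Q-g^2)\to-\infty$ or $h_n$ has a finite nonpositive limit. In the first case, \eqref{eq:localize} gives $dAR=0$ with probability approaching one. In the second, the proof of Proposition \ref{prop:local}(i) gives a limit dominated by $G_+^2$. Hence, $\limsup_nc_n(s)\le z_{1-\alpha}^2$ uniformly on compact subsets of $(0,\infty)$. Proposition \ref{prop:local}(i) now gives the stated power.
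\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:set}}]
The quantities $\zeta_j$, $\|\xi\|^2$, and $\sh^2$ are polynomials of degree at most two in $b$. Interpolation at $b=-1,0,1$ shows that
\[
\sup_{b\in\R}\frac{M_n/\sqrt n+\|\xi\|^2/n+\sh^2}{1+b^2}=O_p(1).
\]
By \eqref{eq:localize}, $b$ is accepted whenever $Q(b)\le g^2-w_rM_n$.

Conversely, take $\lambda=\sqrt n$ and $\tau=z_{1-\alpha/2}^2/(m-3/2)$. Since $L(\lambda)\le\lambda\tr W=O(\sqrt n)$, every accepted $b$ satisfies
\[
q(\lambda)\le S\{e^{\tau+L(\lambda)/m}-1\}\le\sh^2\{\lambda\tr W+O(1)\}.
\]
Also, $q(\lambda)\ge\lambda(\xi'W\xi-g^2)-\lambda^2w_r^2\|\xi\|^2$ and $|\widehat Q-Q|\le w_rM_n$. Thus, for a nonnegative $A_n=O_p(n^{-1/2})$ that does not depend on $b$,
\[
\{b:Q(b)-g^2\le-A_n(1+b^2)\}\subseteq\mathcal C_n\subseteq\{b:Q(b)-g^2\le A_n(1+b^2)\}.
\]
The quadratic $Q(b)-g^2$ has bounded coefficients. Its leading coefficient and discriminant are positive and bounded away from zero. With probability approaching one, both bounding sets are therefore nonempty intervals, and their endpoints are within $O_p(n^{-1/2})$ of those of $B_I$.
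\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:example}}]
Here $w_1=1/(4n)$, $w_j=1/n$ for $j\ge2$, and $ng^2=r$. Consider a null law with $\sigma=1$ and $\mu=(2\sqrt r,0,\dots,0)'$. At $\lambda=n$,
\[
\frac{q(n)}r=\frac{\xi_1^2}{5r}+\frac1{2r}\sum_{j\ge2}\xi_j^2-1\to_p\frac45+\frac12-1=\frac3{10}.
\]
By \eqref{eq:dual}, validity requires $\liminf_nc_n/r\ge3/10$.

Under the law in the proposition, $\|\mu\|^2=49r/36$, so $\|\xi\|^2/r\to_p85/36$. The ellipsoid contains the centered ball of radius $\sqrt r$. Therefore,
\[
\frac{pAR(b)}r\le\Big(\frac{\sqrt{85}}6-1\Big)^2+o_p(1).
\]
The constant on the right is less than $0.29$, which proves the claim.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Anatolyev, S., and N. Gospodinov (2011). Specification testing in models with many instruments. \emph{Econometric Theory} 27, 427--441.

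Anderson, T. W., and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

Andrews, I., and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.

Armstrong, T. B., and M. Koles\'ar (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 77--108.

Bei, X., and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Berger, R. L., and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12, 3713--3735.

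Conley, T. G., C. B. Hansen, and P. E. Rossi (2012). Plausibly exogenous. \emph{Review of Economics and Statistics} 94, 260--272.

Cox, G., and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90, 201--228.

Crainiceanu, C. M., and D. Ruppert (2004). Likelihood ratio tests in linear mixed models with one variance component. \emph{Journal of the Royal Statistical Society, Series B} 66, 165--185.

Gutzeit, M. (2019). Minimax $L_2$-separation rate in testing the Sobolev-type regularity of a function. arXiv:1901.00880.

Ingster, Y. I., and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kania, L., T. Manole, L. Wasserman, and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

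Lee, J. H. (2026). Profiled Anderson--Rubin test: Robust inference allowing for direct effects of instruments. arXiv:2609.18150.

Wang, X., Y. Jiang, N. R. Zhang, and D. S. Small (2018). Sensitivity analysis and power for instrumental variable studies. \emph{Biometrics} 74, 1150--1160.

Zhang, Y., K. O. Ekvall, and A. J. Molstad (2025). Universal inference for variance components. arXiv:2509.00255.

\endgroup
\end{document}
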